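\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\nz}{\mathbf{nz}}
\DeclareMathOperator{\tr}{\mathbf{tr}}
\newcommand{\R}{\mathbb{R}}

\title[A Short Proof of the Exact Penalty Threshold]{A Short Proof of the Exact Penalty Threshold for Maximum-Edge Bicliques}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A biindependent pair in a bipartite graph consists of a subset of each side, with no edge between the two.
Finding the largest product $g$ of their sizes is the maximum-edge biclique problem in the bipartite complement.
Emine and Ghaddar proved that a penalized quadratic program for this problem is exact for all penalties from $\frac12(1+\sqrt g)$ on, and they determined its maximizers.
Their proof combines second-order optimality conditions with a continuity argument in the penalty.
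We prove the whole theorem by one induction on the size of the support, with the penalty held fixed.
The induction needs only the Cauchy--Schwarz inequality and the convexity of a quadratic in one variable, and it gives the optimal value and the maximizers together.
The same quadratic also yields their result on local maximizers.
\end{abstract}

\maketitle

\section{Introduction}\label{sec-intro}

In the maximum-edge biclique problem, one is given a bipartite graph and seeks a complete bipartite subgraph with as many edges as possible.
The problem is NP-hard \cite{Peeters}, and we state it in complementary form.
Throughout, $G=(V_1\cup V_2,E)$ is a bipartite graph with nonempty sides and $n$ vertices.
Sets $A\subseteq V_1$ and $B\subseteq V_2$ with no edge between them form a \emph{biindependent pair}, which is the same as a biclique of the bipartite complement of $G$.
We write $g=g(G)$ for the largest value of $|A||B|$ over these pairs.
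A pair that attains $g$ is \emph{maximum}, and a pair contained in no other is \emph{maximal}.

Gillis and Glineur \cite{GG} gave a continuous formulation in which the edges between the two sets are penalized instead of forbidden.
In the notation of Emine and Ghaddar \cite{EG}, let $U$ be the biadjacency matrix of $G$, let $J$ be the all-ones matrix of the same shape, and put
\[
C:=\frac12\begin{pmatrix}0&J\\ J^T&0\end{pmatrix},\qquad
W:=\begin{pmatrix}0&U\\ U^T&0\end{pmatrix}.
\]
The symmetric form of the program with penalty $\gamma\ge0$ is
\begin{equation}\label{eq-mu}
\mu_\gamma(G):=\max\left\{u^T(C-\gamma W)u: u\in\R^n_+,\ \|u\|=1\right\},
\end{equation}
and $\gamma$ is \emph{exact} when $\mu_\gamma(G)=\frac12\sqrt g$.
The exact penalties of \cite{GG} depend on the size of the graph.
The main theorem of Emine and Ghaddar \cite[Theorem 3.3]{EG} replaces them by the threshold $\frac12(1+\sqrt g)$ and, for $g\ge1$, identifies the maximizers with the maximum pairs.
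Its proof derives first- and second-order conditions on a product of spheres, studies the optimal value as a function of $\gamma$, and passes to the limit at the smallest exact penalty.

We give a proof that needs none of these three steps.
Take a nonnegative unit vector on each side.
If no edge joins their supports, the Cauchy--Schwarz inequality bounds the objective.
Otherwise we slide weight along such an edge, in each direction, until one of its ends has none left.
The objective minus $\frac12\sqrt g\,\|u\|^2$ is convex on this segment precisely when $\gamma\ge\frac12(1+\sqrt g)$.
At both endpoints the support is smaller and the two sides have different norms, so that the difference is negative by induction.
It is therefore negative at the starting point as well.

This argument gives the following.
\begin{enumerate}
\item A bilinear inequality that is strict whenever an edge joins the supports (Lemma~\ref{lem-main}), from which the full theorem of Emine and Ghaddar is read off (Theorem~\ref{thm-penalty}).
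\item A proof of their result on local maximizers that uses no derivatives (Proposition~\ref{prp-local}).
\end{enumerate}

\medskip\noindent\textbf{Relation to earlier work.}
The statements proved here are due to Emine and Ghaddar, and we know of no earlier proof other than theirs.
Shrinking a support by shifting weight between two vertices is the method of Motzkin and Straus \cite{MS}.
Scozzari and Tardella \cite{ST} reduce general quadratic programs over the simplex to clique problems in the same spirit, and Hungerford and Rinaldi \cite[Section 2]{HR} use the same segment as we do for regularized clique programs.
Following the latter, Emine and Ghaddar already move weight across an edge, infinitesimally, to obtain their second-order condition.
We also keep their Cauchy--Schwarz estimate and their passage from the bilinear to the symmetric form.
What is new is to apply the full shift to the difference between the objective and the claimed bound, and to draw strictness from the imbalance that the shift creates between the two sides.

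\medskip\noindent\textbf{Paper outline.}
Section~\ref{sec-prelim} collects the notation.
Section~\ref{sec-penalty} contains the proofs and compares them with the original ones, and Section~\ref{sec-conclusion} sums up.

\section{Preliminaries}\label{sec-prelim}

\noindent\textbf{Vectors.}
Vectors are indexed by vertices, $\|\cdot\|$ is the Euclidean norm, and $\nz(u)$ is the support of $u$.
The coordinate vectors are denoted by $e_i$.
For a nonempty set $S$ of vertices, $e_S$ is the unit vector equal to $|S|^{-1/2}$ on $S$ and to $0$ elsewhere; if $S$ is contained in one side, we also regard it as a vector on that side.

\medskip\noindent\textbf{Matrices.}
The spectral norm of a matrix $M$ is $\|M\|_2$.
A symmetric matrix $M$ is \emph{copositive} if $u^TMu\ge0$ for all $u\ge0$, and $\mathcal C_n^*$ is the cone of copositive matrices of order $n$.
Let $H_\gamma:=J-2\gamma U$, whose entry at $(i,j)$ is $1-2\gamma$ if $ij\in E$ and $1$ otherwise.
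If $y$ and $z$ are the parts of $u$ on $V_1$ and $V_2$, then
\begin{equation}\label{eq-split}
u^T(C-\gamma W)u=y^TH_\gamma z.
\end{equation}

\medskip\noindent\textbf{Semidefinite bounds.}
Two bounds appear in the last part of the theorem, and we need only their definitions.
The bound $h_1(G)$ of Laurent et al.\ \cite{LPV} is the maximum of $\tr(CX)$ over the positive semidefinite matrices $X$ with $\tr(X)=1$ and $X_{ij}=0$ for all $ij\in E$.
Requiring also that $X$ be entrywise nonnegative gives the bound $h_1^{\mathcal D}(G)\le h_1(G)$.

\section{The Penalty Formulation}\label{sec-penalty}

\subsection{The Threshold}\label{sec-threshold}

The work is done by one inequality.
We state it for all nonnegative vectors, because the induction leaves the unit spheres.

\begin{lemma}\label{lem-main}
Suppose that $g\ge1$ and $2\gamma-1\ge\sqrt g$.
Then all $y\in\R^{V_1}_+$ and $z\in\R^{V_2}_+$ satisfy
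\begin{equation}\label{eq-main}
y^TH_\gamma z\le\sqrt g\,\|y\|\|z\|,
\end{equation}
and the inequality is strict if an edge joins $\nz(y)$ and $\nz(z)$.
\end{lemma}

\begin{proof}
Put $A=\nz(y)$ and $B=\nz(z)$, and use induction on $|A|+|B|$.
If no edge joins $A$ and $B$, in particular if one of them is empty, then by the Cauchy--Schwarz inequality
\begin{equation}\label{eq-cs}
y^TH_\gamma z=\Bigl(\sum_{i\in A}y_i\Bigr)\Bigl(\sum_{j\in B}z_j\Bigr)
\le\sqrt{|A||B|}\,\|y\|\|z\|\le\sqrt g\,\|y\|\|z\|.
\end{equation}

Otherwise choose an edge $ij$ with $i\in A$ and $j\in B$.
As \eqref{eq-main} is homogeneous in each vector, we may assume that $\|y\|=\|z\|=1$.
For $-y_i\le t\le z_j$, consider the nonnegative vectors $y(t)=y+te_i$ and $z(t)=z-te_j$, and let
\begin{equation}\label{eq-f}
f(t)=y(t)^TH_\gamma z(t)-\tfrac12\sqrt g\left(\|y(t)\|^2+\|z(t)\|^2\right).
\end{equation}
This is a polynomial of degree at most two in which $t^2$ has the coefficient $2\gamma-1-\sqrt g\ge0$; hence $f$ is convex.
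At each of the endpoints $t=-y_i$ and $t=z_j$, the supports lose one vertex and gain none.
Thus \eqref{eq-main} holds there by induction, and
\begin{equation}\label{eq-end}
f(t)\le-\tfrac12\sqrt g\,\bigl(\|y(t)\|-\|z(t)\|\bigr)^2<0,
\end{equation}
since for $t\ne0$ one of the two norms is above $1$ and the other is below $1$.
By convexity, $y^TH_\gamma z-\sqrt g=f(0)<0$.
\end{proof}

The theorem now follows by checking when equality holds.

\begin{theorem}[{Emine and Ghaddar \cite[Theorem 3.3]{EG}}]\label{thm-penalty}
For every bipartite graph $G$ and every $\gamma\ge\frac12(1+\sqrt g)$,
\[
\tfrac12\sqrt g=\mu_\gamma(G)=\min\left\{\lambda:\lambda I-C+\gamma W\in\mathcal C_n^*\right\}.
\]
When $g\ge1$, a vector is a maximizer of \eqref{eq-mu} if and only if it equals $\frac1{\sqrt2}(e_A+e_B)$ for a maximum pair $(A,B)$.
The hypothesis on $\gamma$ is met if $\gamma\ge\frac12(1+\sqrt{\hat g})$ for some $\hat g\ge g$, and in particular if $\gamma$ is at least one of
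\[
\tfrac12+h_1^{\mathcal D}(G),\qquad \tfrac12+h_1(G),\qquad \tfrac12\left(1+\|J-U\|_2\right),\qquad \tfrac14(2+n).
\]
\end{theorem}

\begin{proof}
For $g=0$ we have $U=J$ and $\gamma\ge\frac12$, so that $H_\gamma$ has no positive entry.
By \eqref{eq-split} the objective is then nonpositive on $\R^n_+$, and it vanishes at the coordinate vectors; thus $\mu_\gamma(G)=0$.

For $g\ge1$ and a feasible $u=(y,z)$, \eqref{eq-split} and Lemma~\ref{lem-main} give
\[
u^T(C-\gamma W)u\le\sqrt g\,\|y\|\|z\|\le\tfrac12\sqrt g\left(\|y\|^2+\|z\|^2\right)=\tfrac12\sqrt g.
\]
The second inequality is tight exactly when $\|y\|=\|z\|=\frac1{\sqrt2}$.
By the lemma, the first is tight exactly when the supports $A$ and $B$ are joined by no edge and equality holds throughout \eqref{eq-cs}.
For nonzero $y$ and $z$, this means that they are constant on their supports and that $(A,B)$ is a maximum pair.
Hence the value $\frac12\sqrt g$ is attained at the stated vectors and nowhere else.

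In both cases the copositive formula follows by homogeneity: $\lambda I-C+\gamma W$ is copositive if and only if $\lambda\ge u^T(C-\gamma W)u$ for all unit vectors $u\ge0$.

For the four thresholds, let $u$ be one of the maximizers just exhibited.
The matrix $X=uu^T$ is feasible for $h_1^{\mathcal D}(G)$ and has the value $\frac12\sqrt g$; thus $\frac12\sqrt g\le h_1^{\mathcal D}(G)\le h_1(G)$.
The bounds $\sqrt g\le\|J-U\|_2$ and $\sqrt g\le\frac n2$ are trivial for $g=0$.
Otherwise they follow from $\sqrt g=e_A^T(J-U)e_B$ and $\sqrt g\le\frac12(|A|+|B|)$ for a maximum pair $(A,B)$.
\end{proof}

\subsection{Local Maximizers}\label{sec-local}

The proof of the main theorem is complete.
The function \eqref{eq-f} also settles the companion result on the bilinear form of the program,
\begin{equation}\label{eq-sigma}
\sigma_\gamma(G):=\max\left\{y^TH_\gamma z: y\in\R^{V_1}_+,\ z\in\R^{V_2}_+,\ \|y\|=\|z\|=1\right\},
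\end{equation}
with local maximality in the role of the induction hypothesis.

\begin{proposition}[{Emine and Ghaddar \cite[Proposition 3.5]{EG}}]\label{prp-local}
Suppose that $g\ge1$ and $\gamma\ge\frac12(1+\sqrt g)$.
If $(y,z)$ is a local maximizer of \eqref{eq-sigma} of value $\sigma>0$, then its supports form a maximal pair $(A,B)$, and $(y,z)=(e_A,e_B)$.
\end{proposition}

\begin{proof}
Suppose that an edge $ij$ joins $A=\nz(y)$ and $B=\nz(z)$, and define $f$ by \eqref{eq-f} with $\sigma$ in place of $\sqrt g$.
Then $f(0)=0$, and $f$ is convex because $\sigma\le\sqrt g\le2\gamma-1$ by Lemma~\ref{lem-main}.
For small $t\ne0$ of either sign, comparing $(y,z)$ with the normalized vectors $y(t)$ and $z(t)$ gives $y(t)^TH_\gamma z(t)\le\sigma\|y(t)\|\|z(t)\|$, and hence $f(t)<0$ as in \eqref{eq-end}.
This contradicts convexity; thus $(A,B)$ is biindependent.

Let $S\supseteq A$ consist of the vertices of $V_1$ with no neighbor in $B$.
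Every $x$ supported in $S$ satisfies $x^TH_\gamma z=c\,e_S^Tx$, where $c=\sqrt{|S|}\sum_jz_j>0$.
If $y\ne e_S$, then $\sigma=c\,e_S^Ty<c$, and for all $t>0$
\[
(y+te_S)^TH_\gamma z=\sigma+tc>\sigma(1+t)\ge\sigma\|y+te_S\|.
\]
Normalizing $y+te_S$ would give better feasible points arbitrarily close to $(y,z)$.
Hence $y=e_S$ and $A=S$, so that $A$ cannot be enlarged.
Exchanging the sides gives the same for $z$ and $B$.
\end{proof}

\subsection{Comparison with Emine and Ghaddar}\label{sec-comparison}

The second-order condition of \cite[Lemma 3.1]{EG} compares $2\gamma-1$ with the value of a maximizer.
For $g\ge1$ it shows that either $\sigma_\gamma=\sqrt g$ or $\sigma_\gamma>2\gamma-1$.
To exclude the second case, the original proof establishes that $\sigma_\gamma$ is continuous and monotone in $\gamma$ \cite[Lemma 3.2]{EG}, shows that large penalties are exact, and takes a limit at the smallest exact one.
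A further use of the second-order condition then identifies the maximizers.
In \eqref{eq-f} the multiplier is the claimed value $\sqrt g$ instead of the unknown value $\sigma_\gamma$.
The convexity of $f$ is then the hypothesis of the theorem, and it holds at every point whose supports are joined by an edge, optimal or not.
This is why neither optimality conditions nor a change of penalty are needed.
On the other hand, \cite[Lemma 3.1]{EG} gives a quantitative inequality that also applies below the threshold, and we do not reprove it.

At the threshold itself $f$ is affine, as the objective is along the corresponding segment in the Motzkin--Straus program.
That program can have maximizers whose supports are not cliques, and a strictly convex term is added to remove them \cite{Bomze,HR}.
Here the two sides can be rescaled separately, and the resulting square in \eqref{eq-end} has the same effect.

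\section{Conclusions}\label{sec-conclusion}

The threshold $\frac12(1+\sqrt g)$ is the penalty from which the quadratic form of $C-\gamma W-\frac12\sqrt g\,I$ is convex in the direction $e_i-e_j$ of every edge $ij$.
Once this is observed, a Motzkin--Straus induction reduces the theorem of Emine and Ghaddar to the Cauchy--Schwarz inequality.
Each shift unbalances the two sides, and so the induction that bounds the value also determines the maximizers.

\end{document}
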